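# Exact extension of Lipschitz-type equilibrium bifunctions by nonexpansive delta-convex retractions

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we ask whether a bifunction that satisfies the Lipschitz-type condition on a closed convex set extends to the whole Hilbert space with the same constants, remaining convex in the second variable. For bifunctions that are uniformly Lipschitz in the second variable, we prove that this is always possible if and only if the space is finite-dimensional. The positive part rests on a geometric theorem: every nonempty closed convex subset of $\mathbb R^m$ is the range of a nonexpansive delta-convex retraction whose control function vanishes on the set. The resulting extension preserves monotonicity and the solution set, and multiplies the Lipschitz bound in the second variable by at most $16m$. A factor of order $\sqrt m$ is unavoidable. In infinite dimensions there is a continuous monotone counterexample on a compact set.

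**Keywords:** Equilibrium problem; Lipschitz-type condition; Subgradient extragradient method; Delta-convex mapping; Nonexpansive retraction

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subseteq H$ is nonempty, closed and convex. Given $f:C\times C\to\mathbb R$ with $f(x,x)=0$, the equilibrium problem [2] is to

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge 0 \text{ for all } y\in C. \tag{1.1}$$

We write $EP(f,C)$ for its solution set, and call the functions $f(x,\cdot)$ the *sections* of $f$. Put $\Delta_f(x,y,z)=f(x,z)-f(x,y)-f(y,z)$. The step sizes of explicit methods for (1.1) are governed by the constants in Mastroeni's Lipschitz-type condition [3]:

$$\Delta_f(x,y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2. \tag{1.2}$$

The extragradient method [4] stays in $C$ and uses (1.2) only there. Subgradient extragradient methods [5–7] leave $C$. In the algorithm of Yin and Liu [1], one sets $w_n=x_n+\theta_n(x_n-x_{n-1})$ and computes

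$$\begin{aligned}
y_n&=\arg\min_{y\in C}\{\lambda_nf(w_n,y)+\tfrac12\|w_n-y\|^2\},\\
z_n&=\arg\min_{z\in T_n}\{\delta\lambda_nf(y_n,z)+\tfrac12\|w_n-z\|^2\},\\
x_{n+1}&=\alpha_n\Theta(x_n)+\beta_nz_n+\gamma_nUz_n,\\
\lambda_{n+1}&=\min\Big\{\lambda_n+p_n,\ \frac{\mu(\|w_n-y_n\|^2+\|y_n-z_n\|^2)}{2\Delta_f(w_n,y_n,z_n)}\Big\}.
\end{aligned}\tag{1.3}$$

Here $T_n=\{x:\langle w_n-\lambda_nv_n-y_n,x-y_n\rangle\le0\}\supseteq C$ for a suitable subgradient $v_n$ of $f(w_n,\cdot)$ at $y_n$. The mapping $\Theta$ is a contraction, $U$ is quasi-nonexpansive, $\delta,\mu\in(0,1)$ and $p_n\ge0$. The fraction is omitted if its denominator is not positive.

Accordingly, [1] defines the Lipschitz-type condition on $C$ but assumes it on $H$. The difference matters: Problem 1 below shows that the values of $f$ outside $C$ can make (1.3) converge to a non-solution. Yet (1.1) does not involve those values. Can they always be chosen so that the sections stay convex and (1.2) holds on $H$ with the constants it has on $C$?

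For a variational inequality with an $L$-Lipschitz operator $F$, the operator $F\circ P_C$ retains the constants $c_1=c_2=L/2$. For a general bifunction, $f(P_Cx,P_Cy)$ retains (1.2) but loses convexity. On the other hand, a single convex Lipschitz function extends with the same Lipschitz constant [8, 9], and sharp extension theorems are known for smooth convex functions [10, 11]. These results treat one function at a time, whereas (1.2) couples all the sections. We know of no published answer to the question.

Motivated by this, we prove the following for Lipschitz-type bifunctions whose sections are convex and $L$-Lipschitz on $C$, with a common $L$.

- If $C$ has finite dimension $m\ge1$, an extension with the same $c_1,c_2$ exists, and its sections are $16mL$-Lipschitz (Theorem 3.2). For compact $C$, the existence of a common $L$ is also necessary (Corollary 3.1).
- The factor $16m$ cannot be replaced by $o(\sqrt m)$. In every infinite-dimensional Hilbert space, an extension with the same constants can fail to exist (Theorem 4.1).

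The main tool is a nonexpansive retraction onto $C$ that is delta-convex in the sense of Veselý and Zajíček [12], who studied extensions of such mappings in [13]. The metric projection cannot serve. Delta-convex mappings have one-sided directional derivatives, and $P_C$ need not have them even in the plane [14]. We instead average $P_C$ over a Gaussian whose width depends on the point. The implicit equation for the width is borrowed from Lieberman's regularized distance [15]. The new observation is that this choice makes the average both exactly nonexpansive and delta-convex.

Section 2 collects definitions and lemmas. Section 3 constructs the retraction and the extension. Section 4 contains the examples, and Section 5 concludes.

## 2 Preliminaries

We write $P=P_C$ and $d(y)=\|y-Py\|$. The following facts are standard [16].

**Lemma 2.1** The function $d$ is convex and $1$-Lipschitz, $\nabla(d^2/2)=I-P$, and

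$$\|Px-Py\|^2\le\|x-y\|^2-\|(x-Px)-(y-Py)\|^2\le\|x-y\|^2-(d(x)-d(y))^2. \tag{2.1}$$

Let $Z$ be a standard Gaussian vector in $\mathbb R^m$. Then $\mathbb E\|Z\|^2=m$, $\mathbb E\|Z\|\le\sqrt m$ and $\mathbb E\|Z\|^3\le2m^{3/2}$. If $V:\mathbb R^m\to\mathbb R$ has a Lipschitz gradient and $t>0$, integration by parts gives

$$\mathbb E\,\nabla V(y+tZ)=t^{-1}\,\mathbb E[Z\,V(y+tZ)]. \tag{2.2}$$

**Definition 2.1** A bifunction $f$ is

- *monotone* on $C$ if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;
- *pseudomonotone* on $C$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x,y\in C$;
- *Lipschitz-type* on $C$, with constants $c_1,c_2>0$, if (1.2) holds for all $x,y,z\in C$.

The squares in (1.2) are missing from Definition 2.1 of [1], but they are used in its proofs.

**Definition 2.2** An *extension* of $f$ is a bifunction $\tilde f:H\times H\to\mathbb R$ that equals $f$ on $C\times C$, vanishes on the diagonal, and has convex continuous sections. If $f$ is Lipschitz-type on $C$ with constants $c_1,c_2$, the extension is *exact* if it is Lipschitz-type on $H$ with the same constants.

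**Definition 2.3** [12] A continuous function $\varphi:H\to\mathbb R$ *controls* a continuous mapping $r:H\to H$ if $\varphi+\langle\xi,r(\cdot)\rangle$ is convex whenever $\|\xi\|\le1$. A mapping that has a control function is called *delta-convex*.

The next lemma is the usual composition rule for such mappings.

**Lemma 2.2** If $\varphi$ controls $r:H\to C$, and $h:C\to\mathbb R$ is convex and $L$-Lipschitz, then $h\circ r+L\varphi$ is convex.

*Proof* Let $y=ty_1+(1-t)y_2$ with $t\in[0,1]$, and put $\bar r=tr(y_1)+(1-t)r(y_2)\in C$. Write the convexity inequality for $\varphi+\langle\xi,r\rangle$ and take the supremum over $\xi$. This gives

$$\|r(y)-\bar r\|\le t\varphi(y_1)+(1-t)\varphi(y_2)-\varphi(y).$$

Combine it with $h(r(y))\le th(r(y_1))+(1-t)h(r(y_2))+L\|r(y)-\bar r\|$. ∎

**Lemma 2.3** Let $C$ be compact, and let $\tilde f$ be an extension of $f$ that is Lipschitz-type on $H$ with some constants. Then there are $\varepsilon,M>0$ such that

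$$\tilde f(x,y+u)-\tilde f(x,y)\le M\|u\|\qquad(x,y\in C,\ \|u\|\le\varepsilon).$$

In particular, all sections of $f$ are $M$-Lipschitz on $C$.

*Proof* The continuous function $\Gamma=\tilde f(0,\cdot)$ is bounded on $-C$ and on the closed $\varepsilon$-neighbourhood of $C$, for some $\varepsilon>0$. For $y\in C$, convexity and (1.2) give

$$2\tilde f(y,0)\le\tilde f(y,-y)\le\tilde f(y,0)+\Gamma(-y)+(c_1+c_2)\|y\|^2.$$

Hence $\tilde f(\cdot,0)$ is bounded above on $C$. Two more applications of (1.2) give

$$\begin{aligned}
\tilde f(y,y+u)&\le\tilde f(y,0)+\Gamma(y+u)+c_1\|y\|^2+c_2\|y+u\|^2,\\
\tilde f(x,y+u)-\tilde f(x,y)&\le\tilde f(y,y+u)+c_1\|x-y\|^2+c_2\|u\|^2.
\end{aligned}$$

So the last left-hand side is at most some $M_0>0$ for $x,y\in C$ and $\|u\|\le\varepsilon$. By convexity in $u$, we may take $M=M_0/\varepsilon$. Subdividing segments in $C$ proves the final assertion. ∎

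## 3 The construction of the extension

In this section, we first build the retraction and then apply it to bifunctions. Up to and including Theorem 3.1, $H=\mathbb R^m$ with $m\ge1$.

**Construction 3.1**

**(Step 1)** For $y\in\mathbb R^m$, let $s(y)$ be the solution $t\ge0$ of

$$t=\frac1{2\sqrt m}\,\mathbb E\,d(y+tZ). \tag{3.1}$$

**(Step 2)** Set $r(y)=\mathbb E\,P(y+s(y)Z)$.

**(Step 3)** For $z\in\mathbb R^m$, put $q_z=2\sqrt m+\|z\|$ and $K_z=\frac12q_z^2+q_z\|z\|$. Set

$$g_z(y)=\inf_{t>s(y)}\Big\{\frac{d(y+tz)^2}{2t}+K_zt\Big\},\qquad \varphi(y)=\mathbb E\big[\|Z\|\,g_Z(y)\big].$$

**Lemma 3.1** The function $s$ is well defined and convex, and

$$\frac{d(y)}{2\sqrt m}\le s(y)\le\frac{d(y)}{\sqrt m}. \tag{3.2}$$

*Proof* Denote the right side of (3.1) by $\Phi(y,t)$. It is nonnegative, jointly convex, and $\frac12$-Lipschitz in $t$. So (3.1) has a unique solution. Moreover, for $t\ge0$ we have $t\ge s(y)$ if and only if $\Phi(y,t)\le t$. Hence the epigraph of $s$ is convex. Finally, Jensen's inequality and the Lipschitz bound give

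$$\frac{d(y)}{2\sqrt m}\le\Phi(y,t)\le\frac{d(y)}{2\sqrt m}+\frac t2.$$

Taking $t=s(y)$ yields (3.2). ∎

The proof of the next lemma shows why (3.1) is the right equation. Varying the width of the Gaussian expands distances, and the last term in (2.1) compensates for this.

**Lemma 3.2** The mapping $r$ is a nonexpansive retraction of $\mathbb R^m$ onto $C$.

*Proof* Since $C$ is closed and convex, $r(y)\in C$. For $y\in C$ we have $s(y)=0$, so $r(y)=y$.

Let $X=x+s(x)Z$ and $Y=y+s(y)Z$, with the same $Z$. Since $\mathbb EZ=0$,

$$\mathbb E\|X-Y\|^2=\|x-y\|^2+m(s(x)-s(y))^2.$$

By Jensen's inequality and (3.1),

$$\mathbb E(d(X)-d(Y))^2\ge(\mathbb Ed(X)-\mathbb Ed(Y))^2=4m(s(x)-s(y))^2.$$

Therefore (2.1) gives

$$\|r(x)-r(y)\|^2\le\mathbb E\|PX-PY\|^2\le\|x-y\|^2-3m(s(x)-s(y))^2.\qquad∎$$

**Lemma 3.3** Each $g_z$ is convex and vanishes on $C$. For $y\notin C$,

$$g_z(y)=\frac{d(y+s(y)z)^2}{2s(y)}+K_zs(y). \tag{3.3}$$

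For all $y$,

$$K_zs(y)\le g_z(y)\le(q_z^2+q_z\|z\|)s(y). \tag{3.4}$$

*Proof* Put $G(y,t)=d(y+tz)^2/(2t)$ for $t>0$. The function $(a,t)\mapsto a^2/t$ is convex and is nondecreasing in $a\ge0$. The function $d(y+tz)$ is nonnegative and convex in $(y,t)$. So $G$ is jointly convex. The set $\{(y,t):t>s(y)\}$ is convex by Lemma 3.1. Thus $g_z$, a partial infimum of a nonnegative convex function over a convex set, is convex.

If $t>0$ and $t\ge s(y)$, then (3.2) gives $d(y+tz)\le d(y)+t\|z\|\le q_zt$. Consequently $G(y,t)\le\frac12q_z^2t$, and

$$\partial_tG(y,t)=\frac{\langle(I-P)(y+tz),z\rangle}t-\frac{d(y+tz)^2}{2t^2}\ge-q_z\|z\|-\tfrac12q_z^2=-K_z.$$

So $G(y,t)+K_zt$ is nondecreasing in $t$ on this range, and the infimum is its limit as $t\downarrow s(y)$. All the assertions follow. ∎

**Theorem 3.1** Let $C\subseteq\mathbb R^m$ be nonempty, closed and convex. The mapping $r$ is a nonexpansive retraction onto $C$, and it is controlled by $\varphi$. The function $\varphi$ is convex and $14m$-Lipschitz, and

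$$2m\,d(y)\le\varphi(y)\le14m\,d(y). \tag{3.5}$$

*Proof* In view of Lemma 3.2, two steps remain.

**Step 1.** We estimate $\varphi$. We have

$$q_z^2+q_z\|z\|=4m+6\sqrt m\|z\|+2\|z\|^2,\qquad K_z\ge4\sqrt m\|z\|.$$

So (3.4) and the Gaussian moments give $4m^{3/2}s\le\varphi\le14m^{3/2}s$. With (3.2), this proves (3.5).

The function $\varphi$ is convex by Lemma 3.3. For $t\ge1$, it follows that

$$\varphi(y+u)-\varphi(y)\le\frac{\varphi(y+tu)-\varphi(y)}t\le\frac{14m(d(y)+t\|u\|)}t.$$

Letting $t\to\infty$ gives the Lipschitz bound.

**Step 2.** We show that $\varphi$ controls $r$. For $y\notin C$, apply (2.2) with $V=d^2/2$ and $t=s(y)>0$:

$$y-r(y)=\mathbb E\,(I-P)(y+s(y)Z)=\mathbb E\Big[Z\,\frac{d(y+s(y)Z)^2}{2s(y)}\Big].$$

Since $K_z$ depends only on $\|z\|$, we have $\mathbb E[ZK_Z]=0$. Hence (3.3) gives

$$r(y)=y-\mathbb E[Z\,g_Z(y)].$$

This identity also holds on $C$, where $g_Z=0$. For $\|\xi\|\le1$ we obtain

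$$\varphi(y)+\langle\xi,r(y)\rangle=\langle\xi,y\rangle+\mathbb E\big[(\|Z\|-\langle\xi,Z\rangle)\,g_Z(y)\big].$$

The weights are nonnegative and each $g_z$ is convex, so this function is convex. ∎

We return to an arbitrary $H$ and impose the following conditions.

**Condition (E):**

(E1) $C$ lies in an affine subspace of finite dimension $m\ge1$;

(E2) $f(x,x)=0$, and there is $L>0$ such that $f(x,\cdot)$ is convex and $L$-Lipschitz on $C$ for every $x\in C$.

Let $\Pi$ be the orthogonal projection onto the subspace in (E1), and carry out Construction 3.1 inside that subspace. Put $\hat r=r\circ\Pi$ and $\hat\varphi(y)=\varphi(\Pi y)+\|y-\Pi y\|$. Then $\hat r$ is a nonexpansive retraction of $H$ onto $C$, controlled by $\hat\varphi$. The function $\hat\varphi$ is convex, nonnegative and $(14m+1)$-Lipschitz, and it vanishes exactly on $C$. Define

$$\tilde f(x,y)=f(\hat r(x),\hat r(y))+L\big(\hat\varphi(y)-\hat\varphi(x)\big). \tag{3.6}$$

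**Theorem 3.2** Under Condition (E), $\tilde f$ is an extension of $f$ with $16mL$-Lipschitz sections. Moreover:

(i) if $f$ is Lipschitz-type on $C$, then $\tilde f$ is Lipschitz-type on $H$ with the same constants;

(ii) if $f$ is monotone on $C$, then $\tilde f$ is monotone on $H$;

(iii) $EP(\tilde f,H)=EP(f,C)$;

(iv) if every $f(\cdot,y)$ is upper semicontinuous on $C$, then every $\tilde f(\cdot,y)$ is weakly upper semicontinuous on $H$.

*Proof* Clearly $\tilde f=f$ on $C\times C$ and $\tilde f(x,x)=0$. The sections are convex by Lemma 2.2, and their Lipschitz constants are at most $(14m+2)L\le16mL$.

The terms containing $\hat\varphi$ cancel in $\Delta_{\tilde f}$, so

$$\Delta_{\tilde f}(x,y,z)=\Delta_f(\hat r(x),\hat r(y),\hat r(z)). \tag{3.7}$$

Since $\hat r$ is nonexpansive, (i) follows. These terms also cancel in $\tilde f(x,y)+\tilde f(y,x)$, which gives (ii).

If $x\notin C$, then $\tilde f(x,\hat r(x))=-L\hat\varphi(x)<0$, so $x\notin EP(\tilde f,H)$. If $x\in C$, then $\tilde f(x,y)=f(x,\hat r(y))+L\hat\varphi(y)$. This is nonnegative for all $y\in H$ exactly when $x\in EP(f,C)$. This proves (iii).

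Finally, $\hat r$ is weak-to-norm continuous by (E1), and $\hat\varphi$ is weakly lower semicontinuous. This proves (iv). ∎

**Remark 3.1** By (3.7), the same extension preserves every bound on $\Delta_f$ that is nondecreasing in $\|x-y\|$ and $\|y-z\|$. This includes Hölder-type conditions.

Lemma 2.3 and Theorem 3.2 give a complete answer for compact sets of finite dimension.

**Corollary 3.1** Let $C$ be compact and finite-dimensional. Let $f$ vanish on the diagonal, have convex sections, and be Lipschitz-type on $C$. The following are equivalent:

(a) the sections of $f$ have a common Lipschitz constant on $C$;

(b) $f$ has an extension that is Lipschitz-type on $H$ with some constants;

(c) $f$ has an exact extension.

**Corollary 3.2** Assume Condition (E). Let $f$ be pseudomonotone on $C$, upper semicontinuous in its first variable, and Lipschitz-type on $C$ with constants $c_1,c_2$. Then $\tilde f$ satisfies assumptions (A1)–(A4) of [1] with these constants. When (1.3) is applied to $\tilde f$, its steps satisfy

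$$\lambda_n\ge\min\Big\{\lambda_1,\frac{\mu}{2\max\{c_1,c_2\}}\Big\}.$$

*Proof* The four assumptions are pseudomonotonicity on $C$, convexity and subdifferentiability of the sections, weak upper semicontinuity in the first variable on $C$, and (1.2) on $H$. The first is inherited from $f$, and the others follow from Theorem 3.2. The fraction in (1.3) is at least $\mu/(2\max\{c_1,c_2\})$, so the bound follows by induction. ∎

## 4 Examples

In this section, we show that the values of $f$ outside $C$ matter, and that neither (E1) nor the uniformity in (E2) can be dropped.

**Problem 1.** Let $H=\mathbb R$, $C=[-1,0]$ and $f(x,y)=F(x)(y-x)$, where $F(x)=1$ for $x\le0$ and $F(x)=-14$ for $x>0$. On $C\times C$ we have $\Delta_f=0$, and $EP(f,C)=\{-1\}$. Run (1.3) with any $\delta,\mu\in(0,1)$ and

$$U=I,\quad\Theta\equiv1,\quad\theta_n=p_n=0,\quad\alpha_n=\frac1{n+10},\quad\beta_n=\gamma_n=\frac{1-\alpha_n}2,\quad x_1=0,\quad\lambda_1=\frac1{110}.$$

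We claim that, for $n\ge2$,

$$\alpha_{n-1}/2\le x_n\le\alpha_{n-1},\qquad\delta\lambda_n-x_n\le\alpha_n/2. \tag{4.1}$$

The first iteration gives $z_1=-\delta\lambda_1$ and $\lambda_2=\lambda_1$, so (4.1) holds for $n=2$. Suppose it holds for $n$. Then $y_n=0$, $T_n=(-\infty,0]$ and $z_n=-\zeta$, where $\zeta=(\delta\lambda_n-x_n)^+\le\alpha_n/2$. Thus $\alpha_n-\zeta\le x_{n+1}\le\alpha_n$. Also $x_n\le1.1\alpha_n$ and $\Delta_f(x_n,y_n,z_n)=15\zeta$.

- If $\zeta\le\alpha_n/10$, then $\delta\lambda_{n+1}-x_{n+1}\le x_n+2\zeta-\alpha_n\le0.3\alpha_n\le\alpha_{n+1}/2$.
- If $\zeta>\alpha_n/10$, then $\lambda_{n+1}\le(x_n^2+\zeta^2)/(30\zeta)<\alpha_n/2\le x_{n+1}$.

This proves (4.1). Hence $x_n\to0$, which is not a solution.

**Problem 2.** The second example concerns the dimension. Its idea is that cases of equality in (1.2) force an exact extension to pass an affine minorant from one section to the next. Each time, the minorant gains slope in a new orthogonal direction.

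**Theorem 4.1** Let $c_1=401/400$ and $c_2=4$. Consider continuous monotone bifunctions on compact convex sets that satisfy (E2) with $L=6$ and are Lipschitz-type with these constants.

(i) For each $N\ge1$, there is such a bifunction in $\mathbb R^{2N+1}$ for which every exact extension has a section with Lipschitz constant at least $\frac25\sqrt N$.

(ii) In every infinite-dimensional Hilbert space, there is such a bifunction with no exact extension.

*Proof* **Step 1.** We define the bifunction. Put $\tau=1/20$, so that $c_1=1+\tau^2$, and put $\rho=4\sqrt{c_1}$. Let

$$W=\{w\in\mathbb R^N:w\ge0,\ \|w\|\le\tau\},\qquad C_N=[-1,1]\times W\times W.$$

Write $x=(x_0,x',x'')$. With positive parts taken coordinatewise, set

$$\begin{aligned}
v(x)&=(3|x_0|-2)^+\,(x'-x'')^+,\qquad J(t)=2t^2+\max\{\tfrac13,|t|\},\\
R(x,y)&=\max\{\tfrac13-8\langle v(x),y''\rangle,\,|y_0|\}-\max\{\tfrac13,|y_0|\},\\
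f_N(x,y)&=J(y_0)-J(x_0)-2|x_0|(y_0-x_0)^2+\rho\langle x',y'-x'\rangle+R(x,y).
\end{aligned}$$

Since $0\le v(x)\le x'$, we have

$$-\tfrac1{50}\le-8\langle v(x),y''\rangle\le R(x,y)\le0.$$

Moreover, $R(x,y)=0$ unless $|x_0|>\frac23$ and $|y_0|<\frac13$. It follows that $f_N$ vanishes on the diagonal and is monotone. It is clearly continuous.

The functions $2y_0^2-2|x_0|(y_0-x_0)^2$ and $\max\{\frac13,|y_0|\}+R(x,y)$ are convex in $y$, so the sections are convex. Their Lipschitz constants in $y_0$, $y'$ and $y''$ are at most $5$, $\rho\tau$ and $8\tau$. So they are $6$-Lipschitz.

**Step 2.** We verify (1.2) on $C_N$. Put $A=y_0-x_0$, $B=z_0-y_0$ and $\eta=2-|x_0|-|y_0|$. Expansion gives

$$\begin{aligned}
c_1\|x-y\|^2+4\|y-z\|^2-\Delta_{f_N}(x,y,z)={}&S+\tau^2A^2+4\big\|z'-y'-\tfrac{\sqrt{c_1}}2(x'-y')\big\|^2\\
&+c_1\|x''-y''\|^2+4\|z''-y''\|^2-\Delta_R(x,y,z),
\end{aligned}$$

where

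$$S=(A+2|x_0|B)^2+(4-4x_0^2+2|x_0|-2|y_0|)B^2\ge(A+2|x_0|B)^2+2\eta B^2.$$

Since $R(x,z)\le0$, it suffices to prove

$$-R(x,y)-R(y,z)\le S+\tau^2A^2+4\|z''-y''\|^2. \tag{4.2}$$

At most one term on the left is nonzero. If both vanish, (4.2) is clear.

Suppose $R(x,y)\ne0$. Then $|A|\ge\frac13$ and $2\eta\ge1$. By the Cauchy–Schwarz inequality, $S\ge A^2/(1+4x_0^2)\ge\frac1{45}$. This proves (4.2) in this case.

Suppose $R(y,z)\ne0$, so that $|B|\ge\frac13$. Let $v=v(y)$. Whenever $v_i>0$ we have $v_i+y_i''\le y_i'$. Hence $2\langle v,y''\rangle+\|v\|^2\le\|y'\|^2\le\tau^2$, and

$$-R(y,z)\le8\langle v,z''\rangle\le8\langle v,y''\rangle+4\|v\|^2+4\|z''-y''\|^2\le4\tau^2+4\|z''-y''\|^2.$$

It remains to show that $S\ge\tau^2(4-A^2)$. Recall that $4\tau^2=\frac1{100}$.

- If $x_0y_0\le0$, then $|A|=2-\eta$, and $S\ge2\eta/9\ge4\tau^2\eta\ge\tau^2(4-A^2)$.
- If $x_0y_0>0$ and $\eta\ge\frac14$, then $S\ge\frac1{18}$.
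- If $x_0y_0>0$ and $\eta<\frac14$, then $|A|<\frac14$ and $|x_0|>\frac34$. So $S\ge(\frac12-\frac14)^2=\frac1{16}$.

Thus (4.2) holds in all cases.

**Step 3.** We prove (i). Let $\tilde f$ be an exact extension of $f_N$, and let $e_1,\dots,e_N$ be the standard basis. Put $a_k=((-1)^k,\tau e_k,0)$, and define convex functions on $\mathbb R^N\times\mathbb R^N$ by

$$u_k(y',y'')=\tilde f(a_k,(0,y',y''))+\tfrac{14}3-\rho\langle a_k',y'-a_k'\rangle.$$

On $W\times W$ we have $u_k(y',y'')=-8\tau y_k''$. For $k<N$,

$$f_N(a_k,a_{k+1})=-8+\rho\langle a_k',a_{k+1}'-a_k'\rangle.$$

Apply (1.2) to the triple $a_k,\ a_{k+1},\ (0,y',y'')$ and complete the square in $y'$. We obtain, on all of $\mathbb R^N\times\mathbb R^N$,

$$u_k\le u_{k+1}+4\tau^2+4\|y'-b_k\|^2+4\|y''\|^2, \tag{4.3}$$

where $b_k=a_{k+1}'+\frac{\sqrt{c_1}}2(a_k'-a_{k+1}')\in W$.

Let $\ell_k(y',y'')=-8\tau(y_1''+\dots+y_k'')$. We claim that $u_k\ge\ell_k$ everywhere. The convex function $u_1$ equals $\ell_1$ on a set with nonempty interior, so the claim holds for $k=1$. If it holds for some $k<N$, then (4.3) gives

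$$u_{k+1}-\ell_{k+1}\ge-4\|y'-b_k\|^2-4\|y''-\tau e_{k+1}\|^2.$$

The left side is convex and vanishes at $(b_k,\tau e_{k+1})\in W\times W$. By the inequality, its directional derivatives at that point are nonnegative. So it is nonnegative everywhere, and the claim follows by induction.

Let $e$ be the unit vector $(0,0,-N^{-1/2}(e_1+\dots+e_N))$. Since $u_N(0,0)=0$ and $u_N\ge\ell_N$,

$$\tilde f(a_N,te)-\tilde f(a_N,0)\ge\tfrac25\sqrt N\,t\qquad(t>0). \tag{4.4}$$

This proves (i).

**Step 4.** We prove (ii). For $j\ge1$, let $\varepsilon_j=2^{-j}$ and $N_j=16^j$. Choose mutually orthogonal subspaces $H_j\subset H$ of dimension $2N_j+1$, and regard $C_{N_j}$ as a subset of $H_j$. Put

$$C=\Big\{\sum_jx^j:x^j\in\varepsilon_jC_{N_j}\Big\},\qquad f(x,y)=\sum_j\varepsilon_j^2\,f_{N_j}(x^j/\varepsilon_j,\,y^j/\varepsilon_j).$$

The sets $C_N$ are uniformly bounded and contain $0$. So $C$ is compact and convex, and the series converges uniformly. The bifunction $f$ is continuous and monotone, vanishes on the diagonal, and satisfies (1.2) with the same constants. Its sections are convex, and they are $6$-Lipschitz because $\sum_j\varepsilon_j^2\le1$.

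Suppose $\tilde f$ is an exact extension of $f$. Then $\varepsilon_j^{-2}\tilde f(\varepsilon_jx,\varepsilon_jy)$, restricted to $H_j\times H_j$, is an exact extension of $f_{N_j}$. By (4.4), there are $a\in C$ and a unit vector $e$ with

$$\tilde f(a,te)-\tilde f(a,0)\ge\tfrac25\,2^jt\qquad(t>0).$$

For large $j$, this contradicts Lemma 2.3. ∎

**Problem 3.** On an unbounded set, arbitrarily slow growth of the Lipschitz constants of the sections can prevent exact extension. Let $C=\mathbb R\times[0,\infty)$ and $\chi(t)=\operatorname{dist}(t,\mathbb Z)$, and let $\omega:\mathbb R\to[1,\infty)$ be continuous. Define

$$f(x,y)=\chi(x_1)(y_1-x_1)+k(x,y),\qquad k(x,y)=\big(\tfrac1{10}\min\{x_2,1\}^2-\omega(x_1)y_2\big)^+.$$

The section $f(x,\cdot)$ is convex and $(1+\omega(x_1))$-Lipschitz. If $k(x,y)>0$, then $y_2<x_2/10$. Hence $0\le k(x,y)\le\frac14(x_2-y_2)^2$. Therefore $f$ vanishes on the diagonal and is Lipschitz-type on $C$ with constants $\frac12,\frac12$.

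**Proposition 4.1** If $\omega$ is unbounded, then $f$ has no exact extension. If $\omega(t)/(1+|t|)$ is unbounded, then no extension of $f$ is Lipschitz-type on $\mathbb R^2$.

*Proof* Let $\tilde f$ be an extension satisfying (1.2) on $\mathbb R^2$ with constants $c_1,c_2$. The convex function $\tilde f((t,0),y)-\chi(t)(y_1-t)$ vanishes on $C$, so it is constant on horizontal lines. Write it as $h_t(-y_2)$, and put $\psi(t)=h_t'(0+)$.

For $x=(t,\sigma)$ with $0<\sigma<1$, the function $y_2\mapsto\tilde f(x,(t,y_2))$ has right derivative $-\omega(t)$ at $0$. Convexity and (1.2) give

$$\omega(t)\sigma\le\tilde f(x,(t,-\sigma))-\tilde f(x,(t,0))\le h_t(\sigma)+(c_1+c_2)\sigma^2.$$

Dividing by $\sigma$ and letting $\sigma\downarrow0$ gives $\psi\ge\omega$.

Next, (1.2) for the triple $(t,0),(t',0),(t'+a,-b)$, with $b\ge0$, reads

$$(\chi(t)-\chi(t'))a+h_t(b)-h_{t'}(b)\le c_1(t-t')^2+c_2(a^2+b^2).$$

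Divide the segment from $t$ to $t'$ into $n$ equal parts, and apply this inequality to each part with $(a/n,b/n)$ in place of $(a,b)$. Sum, multiply by $n$, and let $n\to\infty$. The result is

$$(\chi(t)-\chi(t'))a+(\psi(t)-\psi(t'))b\le c_1(t-t')^2+c_2(a^2+b^2).$$

By symmetry we may assume $\psi(t)\ge\psi(t')$. Optimizing over $a$ and $b$ gives

$$(\chi(t)-\chi(t'))^2+(\psi(t)-\psi(t'))^2\le4c_1c_2(t-t')^2.$$

So $\psi$ is Lipschitz, and $\omega\le\psi$ grows at most linearly. If $c_1=c_2=\frac12$, then $\psi$ is constant on each interval $[j/2,(j+1)/2]$, where $\chi$ has slope $\pm1$. Then $\psi$ is constant, and $\omega$ is bounded. ∎

## 5 Conclusions

In this paper, we compared the Lipschitz-type condition on the feasible set with the same condition on the whole space. For a finite-dimensional feasible set and uniformly Lipschitz convex sections, the second can always be arranged from the first, with no change in the constants or the solutions. In infinite dimensions the constants cannot always be kept, even for a continuous monotone problem on a compact set.

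We have not determined the exact order of the worst-case factor by which the Lipschitz bound of the sections must grow in $\mathbb R^m$. It lies between $\sqrt m$ and $m$. Formula (3.6) is an existence result, and we claim no computational saving from it, since evaluating it involves Gaussian averages of projections onto $C$.
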